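# A Short Proof of the Convergence Rate of Subspace-Based Zeroth-Order SNN Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-only learning is attractive for spiking neural networks (SNNs) because a chip can carry it out without a backward pass. Qin et al. (2026) introduced a subspace-based zeroth-order (SZO) method of this kind. Their main theorem bounds the average squared gradient norm of the Gaussian-smoothed loss by $\mathcal O(k/\sqrt T)$ after $T$ steps in a $k$-dimensional subspace. Their proof tracks the bias and variance of the estimator through a descent argument with momentum. We show that none of this is needed. A classical estimate, which we prove in a few lines, bounds the smoothed gradient of a bounded loss at every point. At the perturbation scale that the theorem prescribes, this estimate is already below the claimed rate. The result is the full theorem in a stronger form, valid for each iterate and independent of $k$ and of the sampling noise. An example shows that our constant is optimal under the theorem's hypotheses.

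## 1. Introduction

Learning on a neuromorphic chip calls for update rules that need little memory and no feedback circuitry. Zeroth-order (ZO) methods meet both needs, since they use only values of the loss. The SZO method of Qin et al. (2026) confines the perturbations to a $k$-dimensional subspace of the $d$-dimensional parameter space, and in their experiments it trains deep SNNs almost as accurately as backpropagation.

The theoretical guarantee for SZO is their Theorem 5.4. Its proof has four stages: a formula for the smoothed gradient (Lemma L.1), a bias–variance analysis of the estimator (Lemma 5.3), a bound on the drift caused by momentum (Lemma M.1), and a descent inequality summed along an auxiliary sequence (Appendix M).

However, the last three stages can be removed. The theorem assumes a loss bounded by $M$ and a perturbation scale with $\mu^2\ge 36M^2L\sqrt T/(1-\beta)$, where $L\ge1$ is a smoothness constant and $\beta$ is the momentum coefficient. Our whole argument is that the smoothed loss $\mathcal L^\mu$ then satisfies

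$$
\|\nabla\mathcal L^\mu(\theta)\|^2\;\le\;\frac{2M^2}{\pi\mu^2}\;\le\;\frac{1-\beta}{18\pi L\sqrt T}\qquad\text{for every }\theta .
$$

This note makes three contributions.

- We give a self-contained proof of the theorem, under its original hypotheses, from a single Gaussian integral.

- We strengthen the conclusion to a deterministic bound on every iterate, and show that SZO attains this bound on an admissible loss.

- We clarify the scope of the theorem: its rate comes from the perturbation scale and holds for any update rule.

The first inequality above is not new. It is the standard Lipschitz bound for Gaussian smoothing, and we prove it as Salman et al. (2019, Appendix A, Lemma 1) do in their work on certified robustness. What we add is the observation that it implies the SZO theorem, together with the matching example. Appendix A discusses earlier work further.

## 2. Preliminaries

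### 2.1. Spiking Losses and Gaussian Smoothing

A spiking neuron fires through the Heaviside function $H(s)=\mathbb I(s>0)$. The loss $\mathcal L_x(\theta)$ of parameters $\theta\in\mathbb R^d$ on a sample $x\sim\mathcal D$ is therefore measurable in $(x,\theta)$ but may be discontinuous. Write $\mathcal L=\mathbb E_x[\mathcal L_x]$, and let $\mathcal L_{\mathcal B}$ be the average loss on a mini-batch $\mathcal B$ of $B$ independent samples. For $\mu>0$ and $u\sim\mathcal N(0,I_d)$, the smoothed losses are

$$
\mathcal L_x^\mu(\theta)=\mathbb E_u[\mathcal L_x(\theta+\mu u)],\qquad
\mathcal L^\mu(\theta)=\mathbb E_u[\mathcal L(\theta+\mu u)].
$$

For bounded losses, Fubini's theorem gives $\mathcal L^\mu=\mathbb E_x[\mathcal L^\mu_x]$.

### 2.2. Subspace-Based Zeroth-Order Optimization

Let $P=[v_1,\dots,v_k]\in\mathbb R^{d\times k}$ have orthonormal columns, with $k\ge1$. At step $t$, SZO draws a mini-batch $\mathcal B_t$ and forms differences

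$$
D_t(v)=\frac{\mathcal L_{\mathcal B_t}(\theta_t+\mu v)-\mathcal L_{\mathcal B_t}(\theta_t-\mu v)}{2\mu}\,v .
$$

The coordinate-wise version, SZO-CGE, takes $\hat g_t=\sum_{i=1}^kD_t(v_i)$. The randomized version, SZO-RGE, takes $\hat g_t=\frac1q\sum_{i=1}^qD_t(Pz_i)$ with independent $z_i\sim\mathcal N(0,I_k)$. Starting from $\theta_{-1}=\theta_0$, both use

$$
\theta_{t+1}=\theta_t-\eta\,\hat g_t+\beta(\theta_t-\theta_{t-1}),\qquad \eta>0,\quad \beta\in[0,1). \tag{1}
$$

## 3. Theoretical Analysis

We begin with the hypotheses, which are Assumptions 5.1 and 5.2 of Qin et al. (2026).

**Assumption 3.1** (Bounded loss). There is $M\in(0,\infty)$ with $|\mathcal L_x(\theta)|\le M$ for all $x$ and $\theta$.

**Assumption 3.2** (Smoothness, projection and noise).

1. Each $\mathcal L^\mu_x$ has an $L$-Lipschitz gradient of norm at most $G$, where $L\ge1$.

2. At every iterate and for every $x$, $\|(I_d-PP^\top)\nabla\mathcal L^\mu_x(\theta_t)\|\le\varepsilon$.

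3. For every $\theta$, $\mathbb E_x\|\nabla\mathcal L^\mu_x(\theta)-\nabla\mathcal L^\mu(\theta)\|^2\le\sigma^2$.

In Assumption 3.1, Qin et al. denote the parameter domain by $\Omega$. This is all of $\mathbb R^d$: Gaussian perturbations have full support, and their proof applies the bound at the perturbed points. From Assumption 3.2 we use only the normalization $L\ge1$.

The proof rests on one lemma, proved in Appendix B.

**Lemma 3.3** (Gradient bound for the smoothed loss). *Under Assumption 3.1, for every $\mu>0$ the function $\mathcal L^\mu$ is differentiable, and*

$$
\|\nabla\mathcal L^\mu(\theta)\|\le\sqrt{\frac2\pi}\,\frac M\mu\qquad\text{for all }\theta\in\mathbb R^d .
$$

No dimension appears here, because a derivative in one direction involves only one Gaussian coordinate. Substituting the prescribed $\mu$ gives the main result (Appendix C).

**Theorem 3.4** (Convergence rate of SZO). *Let Assumptions 3.1 and 3.2 hold. Run (1) with either estimator for $T>\left(\frac{k+5}2\right)^2$ steps, where*

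$$
\eta=\frac{1-\beta}{L\sqrt T},\qquad
\mu\ge6M\sqrt{\frac{L\sqrt T}{1-\beta}},\qquad
\varepsilon\le\sqrt{\frac{1-\beta}{8L\sqrt T}} . \tag{2}
$$

*Then every iterate of every run satisfies*

$$
\|\nabla\mathcal L^\mu(\theta_t)\|^2\le\frac{1-\beta}{18\pi L\sqrt T}. \tag{3}
$$

*In particular, with implied constant $1/(18\pi)$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\left[\|\nabla\mathcal L^\mu(\theta_t)\|^2\right]
\le\mathcal O\!\left(\frac{k(1-\beta)}{\sqrt T}+\left(\frac1{1-\beta}\right)^3\frac{\sigma^2}{B\sqrt T}\right). \tag{4}
$$

Conclusion (4) is Theorem 5.4 of Qin et al. Nothing is lost inside the $\mathcal O$ notation. The explicit bound at the end of their Appendix M is a sum of nonnegative terms, one of which is

$$
\frac{(k+1)(1-\beta)}{L\left(\sqrt T-\frac{k+5}2\right)} .
$$

This term alone is more than $18\pi(k+1)$ times the right side of (3).

## 4. Discussion on the Scope of the Guarantee

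Our proof ignores the update rule, so one may ask whether studying the updates would give a better bound. Under these assumptions it would not. The following result, proved in Appendix D, is not needed for Theorem 3.4.

**Proposition 4.1** (Sharpness). *Fix $M,\mu>0$ and $P$ with $k<d$, and let $\theta_0=0$. There is a loss for which Assumptions 3.1 and 3.2 hold with $G=M/\mu$, $\sigma=0$, any $\varepsilon>0$ and any $L\ge\max\{1,M/\mu^2\}$, and for which both versions of SZO, with any $\eta$ and $\beta$, satisfy*

$$
\|\nabla\mathcal L^\mu(\theta_t)\|^2=\frac{2M^2}{\pi\mu^2}\qquad\text{for all }t .
$$

**The constant is optimal.** Take $M=1$, any $L\ge1$, and the smallest $\mu$ allowed by (2). Then $\mu\ge6$, so Proposition 4.1 applies and (3) is an equality at every step.

**The scale must grow.** For fixed $M$ and $\mu$, the gradient in Proposition 4.1 does not decay with $T$. Under these assumptions, a rate of $T^{-1/2}$ for $\mathcal L^\mu$ therefore requires $\mu/M$ to be at least of order $T^{1/4}$. This is exactly the range in which Lemma 3.3 supplies that rate.

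**The rate does not distinguish algorithms.** At the same $\mu$, bound (3) also holds for full-space ZO training, and for a network that is never updated. The theorem thus cannot by itself establish an advantage of $k$ dimensions over $d$. The experimental evidence that Qin et al. give for this advantage is unaffected.

## 5. Conclusion

The convergence theorem for SZO follows from the boundedness of the loss and the size of the perturbation scale. A single Gaussian integral proves it with the optimal constant, and no analysis of the estimator, the projection or the momentum is required.

**Limitations:** Like the original theorem, our result concerns the smoothed loss at a large scale and gives no guarantee on the unsmoothed loss. Proposition 4.1 is a worst-case construction and is not meant to model a trained SNN. Explaining the observed speed of SZO would need further hypotheses or a different measure of progress.

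## A. Related Work

**Descent Proofs for ZO and Momentum Methods.** Nonconvex ZO rates are usually obtained by summing a descent inequality for a smoothed objective (Ghadimi & Lan, 2013; Nesterov & Spokoiny, 2017). Momentum can be handled through a shifted sequence of iterates (Ghadimi et al., 2015; Yang et al., 2016), and Défossez et al. (2020, Appendix B) give another treatment. The only earlier proof of the SZO theorem that we know of is the original one, which combines descent with the shifted sequence. Such an argument must also control a bias, since SZO perturbs in $k$ directions while $\mathcal L^\mu$ is smoothed in all $d$. Our proof never meets this bias.

**Gaussian Smoothing of Bounded Functions.** The gradient formula in Appendix B is a form of Stein's identity (Stein, 1981). It appears in Nesterov & Spokoiny (2017) and as Lemma L.1 of Qin et al. (2026), and we rederive it here. Salman et al. (2019) deduce the Lipschitz bound for $[0,1]$-valued functions by testing against a unit vector. Delattre et al. (2023) record the sharp constant for a range of given length, which agrees with Lemma 3.3. Half-spaces are the familiar extremal case in randomized smoothing (Cohen et al., 2019). Appendix D modifies that example so that SZO cannot move.

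## B. Proof of Lemma 3.3

*Proof.* Let $p$ be the density of $\mathcal N(0,\mu^2I_d)$. Then

$$
\mathcal L^\mu(\theta)=\int_{\mathbb R^d}\mathcal L(y)\,p(y-\theta)\,dy,
\qquad
\nabla_\theta\, p(y-\theta)=\frac{y-\theta}{\mu^2}\,p(y-\theta).
$$

We may differentiate under the integral, because $|\mathcal L|\le M$ and, for $\theta$ in a bounded set, $\|\nabla_\theta\, p(y-\theta)\|$ is at most a constant times the integrable function $(1+\|y\|)e^{-\|y\|^2/(4\mu^2)}$. Substituting $y=\theta+\mu u$, we get for every unit vector $v$

$$
\langle v,\nabla\mathcal L^\mu(\theta)\rangle
=\frac1\mu\,\mathbb E_u\big[\mathcal L(\theta+\mu u)\,\langle v,u\rangle\big]
\le\frac M\mu\,\mathbb E_u|\langle v,u\rangle|
=\sqrt{\frac2\pi}\,\frac M\mu ,
$$

since $\langle v,u\rangle\sim\mathcal N(0,1)$. Taking the supremum over $v$ proves the lemma. $\square$

## C. Proof of Theorem 3.4

*Proof.* By Lemma 3.3 and the lower bound on $\mu$ in (2), every $\theta\in\mathbb R^d$ satisfies

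$$
\|\nabla\mathcal L^\mu(\theta)\|^2
\le\frac{2M^2}{\pi\mu^2}
\le\frac{2M^2}{\pi}\cdot\frac{1-\beta}{36M^2L\sqrt T}
=\frac{1-\beta}{18\pi L\sqrt T}.
$$

Setting $\theta=\theta_t$ gives (3). Taking expectations, averaging over $t$ and using $1/L\le1\le k$ gives (4). $\square$

## D. Proof of Proposition 4.1

*Proof.* Let $V$ be the column space of $P$. For every $x$, define

$$
\mathcal L_x(\theta)=M\,\operatorname{sign}\big(\langle v_1,\theta\rangle\big)\,\mathbb I(\theta\notin V).
$$

This loss is bounded by $M$ and does not depend on $x$, so $\sigma=0$.

First we find the iterates. If $\theta_t=\theta_{t-1}=0$, every point queried by either estimator lies in $V$, where the loss vanishes. Hence $\hat g_t=0$ and $\theta_{t+1}=0$. By induction, $\theta_t=0$ for all $t$.

Next we find the smoothed loss. Since $k<d$, the set $V$ has Lebesgue measure zero and does not affect the smoothing. With $\Phi$ and $\phi$ the standard normal distribution function and density,

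$$
\mathcal L^\mu(\theta)=M\left(2\Phi\!\left(\frac{\langle v_1,\theta\rangle}\mu\right)-1\right),
\qquad
\nabla\mathcal L^\mu(\theta)=\frac{2M}\mu\,\phi\!\left(\frac{\langle v_1,\theta\rangle}\mu\right)v_1 .
$$

The gradient lies in $V$, so the projection error is zero. As $\phi\le\frac12$ and $|\phi'|\le\frac12$, the gradient has norm at most $M/\mu$ and is $(M/\mu^2)$-Lipschitz. This verifies Assumption 3.2. Finally, $\phi(0)^2=1/(2\pi)$ gives $\|\nabla\mathcal L^\mu(0)\|^2=2M^2/(\pi\mu^2)$. $\square$
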